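# A Short Proof of the Complexity of Making the Gradient Small in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foster, Sekhari, Shamir, Srebro, Sridharan and Woodworth (2019) showed that an $\epsilon$-stationary point of an $H$-smooth convex function can be found with $\tilde O(\sqrt{HR/\epsilon}+\sigma^2/\epsilon^2)$ stochastic gradients from initial distance $R$, and with $\tilde O(\sqrt{H\Delta}/\epsilon+\sigma^2/\epsilon^2)$ from initial suboptimality $\Delta$. Their proof nests a restarted accelerated method inside recursive regularization, and imports an analysis of each. We prove these bounds from scratch, using one potential inequality for minibatch SGD with momentum. The assumptions are unchanged, and the logarithmic factor on the first term disappears. Short separate arguments recover the accompanying sample complexity bound and stochastic lower bounds.

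## 1 Introduction

A method that is optimal for reducing the value of a convex function need not be optimal for reducing its gradient. The difference is large in the presence of noise: converting the usual guarantee for stochastic gradient descent (SGD) into the guarantee $\|\nabla F(x)\|\le\epsilon$ costs order $\epsilon^{-4}$ queries.

Allen-Zhu (2018) reached $\tilde O(\epsilon^{-2})$ by *recursive regularization*, which solves a sequence of increasingly regularized problems centered at earlier solutions. Foster et al. (2019) accelerated this scheme and proved that the resulting complexity is optimal up to logarithmic factors. Their upper bound (their Theorem 1 and Corollary 1) is the main theorem that we reprove.

Their argument has several layers. It quotes the convergence theorem for the accelerated method AC-SA (Ghadimi and Lan, 2012) and derives a bound for a restarted version. It then quotes Allen-Zhu's estimate on the drift of the regularized minimizers, and solves a recursion coupling the errors of all stages.

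Later work has simplified parts of this argument. Lan, Ouyang and Zhang (2023) give a clean analysis of the outer loop for exact gradients, which still takes an accelerated inner solver as given. Recent stochastic results continue to rely on recursive regularization (Chen and Luo, 2024; Alacaoglu, 2026; Gupta and Li, 2026). Yoon and Loizou (2026) avoid it for monotone operators, but they assume regularity of the sampled operators, and their optimization term is $HR/\epsilon$ rather than $\sqrt{HR/\epsilon}$.

| Assumption | Upper bound of Foster et al. | Upper bound here (Corollary 1) | Lower bound |
|---|---|---|---|
| $\Vert x_0-x^*\Vert\le R$ | $\sqrt{\frac{HR}{\epsilon}}\log\frac{HR}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\log^3\frac\sigma\epsilon$ | $\sqrt{\frac{HR}{\epsilon}}+\frac{\sigma^2}{\epsilon^2}\log^3\frac\sigma\epsilon$ | $\sqrt{\frac{HR}{\epsilon}}+\frac{\sigma^2}{\epsilon^2}\log\frac{HR}\epsilon$ |
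| $F(x_0)-F(x^*)\le\Delta$ | $\frac{\sqrt{H\Delta}}{\epsilon}\log\frac{\sqrt{H\Delta}}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\log^3\frac\sigma\epsilon$ | $\frac{\sqrt{H\Delta}}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\log^3\frac\sigma\epsilon$ | $\frac{\sqrt{H\Delta}}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\log\frac{H\Delta}{\epsilon^2}$ |

*Table 1: Stochastic first-order complexity, up to constants. Logarithms are read as being at least one.*

### 1.1 Contributions

- We prove the main theorem without recursive regularization and without quoting any convergence theorem. The range-bounded case is one run of a momentum method. The domain-bounded and strongly convex cases follow together by restarting it.
- The bounds are slightly stronger than the original ones. The optimization term is optimal up to a constant, and the guarantee holds in mean square.
- For completeness, we also give short proofs of the other stochastic bounds in the summary table of Foster et al. These streamline known arguments and are not needed for the main theorem.

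**A potential that depends only on the past.** Our method is a variant of OGM-G (Kim and Fessler, 2021), close to the momentum form of Zhou et al. (2022). The usual potentials for these deterministic methods refer to the final iterate (Diakonikolas and Wang, 2021; Lee, Park and Ryu, 2021; Zhou et al., 2022). With a stochastic oracle, that iterate depends on all the noise. We instead track the squared norm of the momentum plus the gap between $F$ and an average of its past tangents. The noise can then be handled by ordinary conditioning.

**Borrowed ideas.** Averaged tangents are a classical tool (Nesterov, 2005), and bundle methods measure progress by an aggregate slope and its linearization error (Kiwiel, 1983). Florea (2024) showed that, with exact gradients, methods of the OGM-G type control an averaged gradient throughout the run. Batch sizes inversely proportional to the remaining time appear in Yoon and Loizou (2026). Our restarts use the regularization of Nesterov (2012) with a decreasing weight, as in Allen-Zhu and Hazan (2016) and Ito and Fukuda (2021). To our knowledge, the noisy potential inequality (Lemma 1) and the resulting proof are new.

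## 2 Setup

Given a convex $F:\mathbb R^d\to\mathbb R$ and a point $x_0$, we seek $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Norms are Euclidean. For a random vector $V$ we write $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$.

**Function classes.** We call $F$ $H$-smooth and $\lambda$-strongly convex, where $\lambda\ge0$, if for all $x,y$,
$$\tfrac\lambda2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\tfrac H2\|y-x\|^2 .$$
Such a function is *domain-bounded*, written $F\in\mathcal F_{\rm DB}[H,\lambda;R]$, if it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. It is *range-bounded*, written $F\in\mathcal F_{\rm RB}[H,\lambda;\Delta]$, if it has a minimizer with $F(x_0)-F(x^*)\le\Delta$.

The upper bounds use only the following textbook facts. If $G$ is convex and $H$-smooth, then $\nabla G$ is monotone and $H$-Lipschitz, and
$$\|\nabla G(x)\|^2\le2H\,(G(x)-\inf G).\tag{1}$$
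If $G$ is $\mu$-strongly convex with $\mu>0$ and minimizer $p$, then
$$\mu\|x-p\|\le\|\nabla G(x)\|,\qquad 2\mu\,(G(x)-G(p))\le\|\nabla G(x)\|^2.\tag{2}$$

**Oracle classes.** Let $F(x)=\mathbb E f(x;z)$, where $\mathbb E\nabla f(x;z)=\nabla F(x)$ and $\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$ for every $x$. Each query draws a fresh $z$.

1. The *stochastic first-order oracle* returns $f(x;z)$ and $\nabla f(x;z)$ at the query point $x$.
2. The *global oracle* returns the whole function $f(\cdot\,;z)$. The number of queries to it is the sample complexity.

We do not assume that $f(\cdot\,;z)$ is smooth, and we assume that it is convex only in Section 4.

**Recap: exact gradients.** When $\sigma=0$ and the dimension is large, deterministic first-order methods need $\Omega(\sqrt{HR/\epsilon})$ queries on $\mathcal F_{\rm DB}[H,0;R]$ and $\Omega(\sqrt{H\Delta}/\epsilon)$ on $\mathcal F_{\rm RB}[H,0;\Delta]$ (Nemirovski, 1992; Carmon et al., 2021). Like Foster et al., we quote these results for the first term of each lower bound in Table 1. They play no other role.

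## 3 Stochastic First-Order Complexity

The method keeps a running average $v_k$ of stochastic gradients. As the horizon $N$ approaches, the momentum steps get shorter and the batches get larger. For $0\le k\le N$, set
$$\beta_k=\frac{3}{N+1-k},\qquad\alpha_k=\frac{\beta_k}{1+\beta_k}.$$

> **Algorithm 1: Minibatch SGD with momentum**
>
> **Input:** a point $x_0$, a horizon $N$ and a noise level $\delta$. Set $v_0=0$.
>
> **For** $k=1,\dots,N$:
> 1. $y_k=x_{k-1}-v_{k-1}/(2H\beta_k)$.
> 2. Let $g_k$ be the mean of $1+\lfloor\alpha_k\sigma^2/\delta^2\rfloor$ stochastic gradients at $y_k$.
> 3. $v_k=(1-\alpha_k)v_{k-1}+\alpha_kg_k$.
> 4. $x_k=y_k-(g_k-v_k)/H$.
>
> **Return** $x_N$.

**Theorem 1.** *Let $F$ be convex and $H$-smooth, and let $x_0$ be a possibly random point with $\mathbb EF(x_0)-\inf F\le\Delta$, where $\Delta>0$. Put*
$$N=\big\lceil18\sqrt{H\Delta}/\epsilon\big\rceil,\qquad L=\sum_{k=1}^N\alpha_k,\qquad\delta=\frac{\epsilon}{16L}.$$
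*Then Algorithm 1 achieves $\mathbb E\|\nabla F(x_N)\|^2\le\epsilon^2$ with $N+O\big(\frac{\sigma^2}{\epsilon^2}\log^3(1+N)\big)$ queries.*

For the proof, we average the *exact* tangents of $F$ with the weights that the algorithm uses for the noisy gradients:
$$T_k(x)=F(y_k)+\langle\nabla F(y_k),x-y_k\rangle,\qquad\ell_0\equiv\inf F,\qquad\ell_k=(1-\alpha_k)\ell_{k-1}+\alpha_kT_k.$$
Each $\ell_k$ is affine and lies below $F$. Hence $\phi_k=F-\ell_k$ is convex, $H$-smooth and nonnegative. The vector $v_k$ estimates the slope of $\ell_k$, so line 4 is a noisy gradient step on $\phi_k$. Our potential is
$$\Phi_k=\|v_k\|^2+4H\beta_k^2\,\phi_k(x_k).\tag{3}$$
It starts at $O(H\Delta/N^2)$, and without noise it never increases. At the end $\beta_N=3$, so both the slope of $\ell_N$ and, by (1), the gradient of $\phi_N$ are small. Their sum is $\nabla F(x_N)$. Appendix A gives the details, and deduces the main theorem in the following form.

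**Corollary 1 (main theorem).** *With any stochastic first-order oracle, one can find $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ using the following numbers of queries.*

*(a) For $F\in\mathcal F_{\rm RB}[H,0;\Delta]$:*
$$O\left(\frac{\sqrt{H\Delta}}\epsilon+\frac{\sigma^2}{\epsilon^2}\log^3\Big(2+\min\Big\{\frac\sigma\epsilon,\frac{H\Delta}{\epsilon^2}\Big\}\Big)\right).$$

*(b) For $F\in\mathcal F_{\rm DB}[H,\lambda;R]$ with $\lambda\ge0$, reading $H/0=\infty$:*
$$O\left(\sqrt{\frac{HR}\epsilon}+\frac{\sigma^2}{\epsilon^2}\log^3\Big(2+\min\Big\{\frac\sigma\epsilon,\frac{HR}\epsilon,\frac H\lambda\Big\}\Big)\right).$$

Choosing $\sigma/\epsilon$ in the minima gives both complexity bounds in Corollary 1 of Foster et al. Choosing $H/\lambda$ gives the strongly convex bound in their Theorem 1, which is
$$O\left(\Big(\sqrt{\tfrac H\lambda}+\sqrt{\tfrac{HR}\epsilon}+\big(\tfrac{\sqrt H\sigma}{\sqrt\lambda\epsilon}\big)^{2/3}\Big)\log\tfrac H\lambda+\tfrac{\sigma^2}{\epsilon^2}\log^3\tfrac H\lambda\right).$$

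Foster et al. also showed that one logarithm in the statistical term is necessary. Their Theorem 2 is the combination of the deterministic bounds in Section 2 with the next result.

**Theorem 2.** *Let $\sigma>0$. Guaranteeing $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ with a stochastic first-order oracle requires*

- *$\Omega\big(\frac{\sigma^2}{\epsilon^2}\log\frac{HR}\epsilon\big)$ queries on $\mathcal F_{\rm DB}[H,0;R]$, if $\epsilon\le HR/8$;*
- *$\Omega\big(\frac{\sigma^2}{\epsilon^2}\log\frac{H\Delta}{\epsilon^2}\big)$ queries on $\mathcal F_{\rm RB}[H,0;\Delta]$, if $\epsilon\le\sqrt{H\Delta/8}$.*

The proof in Appendix C keeps their one-dimensional objectives. It uses Gaussian noise, so that a direct change of measure replaces their appeal to the lower bound for noisy binary search.

## 4 Sample Complexity

With the global oracle, the polynomial dependence on $H$ disappears. Here we keep the method of Foster et al., recursive regularization of the empirical risk, written with a single moving center as in Lan, Ouyang and Zhang (2023).

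> **Algorithm 2: Regularized empirical risk minimization with a moving center**
>
> **Input:** $x_0$, $\gamma>0$ and $n$. Set $c_1=x_0$ and $\gamma_t=2^{t-1}\gamma$. Let $T\ge1$ be the first index with $\gamma_T\ge H$.
>
> **For** $t=1,\dots,T$:
> 1. Let $\hat F_t$ be the mean of $n$ fresh functions $f(\cdot\,;z)$.
> 2. $\hat x_t=\arg\min_x\ \hat F_t(x)+\frac{\gamma_t}2\|x-c_t\|^2$.
> 3. $c_{t+1}=(c_t+\hat x_t)/2$.
>
> **Return** $\hat x_T$.

**Theorem 3.** *Suppose that every $f(\cdot\,;z)$ is convex. Take $\gamma=\epsilon/(2R)$ if $F\in\mathcal F_{\rm DB}[H,0;R]$, or $\gamma=\epsilon^2/(8\Delta)$ if $F\in\mathcal F_{\rm RB}[H,0;\Delta]$. For any positive integer $n\ge4\sigma^2T^2/\epsilon^2$, Algorithm 2 achieves $\mathbb E\|\nabla F(\hat x_T)\|\le\epsilon$.*

Thus $4\sigma^2T^3/\epsilon^2+T$ samples suffice, where $T=O(\log(2+HR/\epsilon))$ or $T=O(\log(2+H\Delta/\epsilon^2))$ respectively. This is Corollary 2 of Foster et al. The additive $T$ comes from rounding $n$ up, which their method also requires and their statement suppresses. The proof is in Appendix B.

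The nearly matching lower bound, their Theorem 4, follows from a standard two-point argument given in Appendix C.

**Theorem 4.** *Let $\sigma>0$. Even when every $f(\cdot\,;z)$ is convex, guaranteeing $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ requires at least $\sigma^2/(64\epsilon^2)$ samples. This holds on $\mathcal F_{\rm DB}[H,0;R]$ if $\epsilon\le HR/8$, on $\mathcal F_{\rm RB}[H,0;\Delta]$ if $\epsilon\le\sqrt{H\Delta/8}$, and on their intersection if both conditions hold.*

## 5 Discussion

The near-optimal first-order complexity follows from one potential inequality for a momentum method. We end with two questions that this proof does not settle.

1. *How many logarithms are needed?* The statistical terms in Table 1 still differ. In our proof, one factor of $L$ comes from summing the batch sizes. The other two come from taking $\delta$ of order $\epsilon/L$, which pays for a single use of Cauchy–Schwarz. Yoon and Loizou (2026) obtain two logarithms in total under their additional assumptions. Does Algorithm 1 do so under bounded variance alone?

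2. *Can the restarts be removed?* The range-bounded case needs only one run of Algorithm 1. It would be interesting to treat the domain-bounded case with a single run and an equally simple potential.

## A Proofs from Section 3: Upper Bounds

Let $s_k$ be the slope of $\ell_k$, so that $s_0=0$ and $s_k=(1-\alpha_k)s_{k-1}+\alpha_k\nabla F(y_k)$. Write $e_k=v_k-s_k$ for the error in the momentum, and $w_k=e_k-e_{k-1}$ for its increment.

**Lemma 1.** *For every realization of the noise and every $1\le k\le N$, the potential (3) satisfies*
$$\Phi_k\le\Phi_{k-1}+2\langle w_k,v_{k-1}\rangle+4\|w_k\|^2.$$

**Proof.** Write $\alpha=\alpha_k$ and $\beta=\beta_k$. Put
$$r=\nabla\phi_k(y_k)=\nabla F(y_k)-s_k,\qquad\hat r=g_k-v_k.$$
Since $\beta=\alpha/(1-\alpha)$, the two averaging recursions read $s_k-s_{k-1}=\beta r$ and $v_k-v_{k-1}=\beta\hat r$. In particular, $w_k=\beta(\hat r-r)$.

The tangent of $\phi_k$ at $y_k$ is $T_k-\ell_k=(T_k-\ell_{k-1})/(1+\beta)$. By convexity $T_k\le F$, so this tangent lies below $\phi_{k-1}/(1+\beta)$. Evaluating both at $x_{k-1}=y_k+v_{k-1}/(2H\beta)$ gives
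$$\phi_k(y_k)\le\frac{\phi_{k-1}(x_{k-1})}{1+\beta}-\frac{\langle r,v_{k-1}\rangle}{2H\beta}.\tag{4}$$
Since $x_k=y_k-\hat r/H$, smoothness gives
$$\phi_k(x_k)-\phi_k(y_k)\le-\frac{\langle r,\hat r\rangle}H+\frac{\|\hat r\|^2}{2H}=\frac{\|w_k\|^2}{2H\beta^2}-\frac{\|r\|^2}{2H}.\tag{5}$$
Since $v_k=v_{k-1}+(\beta r+w_k)$,
$$\|v_k\|^2\le\|v_{k-1}\|^2+2\langle\beta r+w_k,v_{k-1}\rangle+2\beta^2\|r\|^2+2\|w_k\|^2.\tag{6}$$
Multiply (4) and (5) by $4H\beta^2$ and add them to (6). All terms containing $r$ cancel, leaving
$$\Phi_k\le\|v_{k-1}\|^2+\frac{4H\beta^2}{1+\beta}\,\phi_{k-1}(x_{k-1})+2\langle w_k,v_{k-1}\rangle+4\|w_k\|^2.$$
The lemma follows because $\phi_{k-1}\ge0$ and, with $i=N+1-k\ge1$,
$$\frac{\beta^2}{1+\beta}=\frac9{i(i+3)}\le\frac9{(i+1)^2}=\beta_{k-1}^2.\qquad\blacksquare$$

**Proof of Theorem 1.** We have $L=\sum_{i=1}^N\frac3{i+3}$, so $\frac34\le L\le3\log(1+N)$ and $\delta\le\epsilon/12$. The number of queries is at most
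$$N+L\sigma^2/\delta^2=N+256L^3\sigma^2/\epsilon^2,$$
as claimed.

The noise $\xi_k=g_k-\nabla F(y_k)$ has mean zero given the past, and the batch size ensures $\mathbb E\|\xi_k\|^2\le\delta^2/\alpha_k$. Since $e_0=0$ and $e_k=(1-\alpha_k)e_{k-1}+\alpha_k\xi_k$, induction gives
$$\mathbb E\|e_k\|^2\le(1-\alpha_k)^2\delta^2+\alpha_k\delta^2\le\delta^2.$$
Now $w_k=\alpha_k(\xi_k-e_{k-1})$, so $\mathbb E\|w_k\|^2\le\alpha_k\delta^2+\alpha_k^2\delta^2\le2\alpha_k\delta^2$. By Cauchy–Schwarz and $\|v_{k-1}\|^2\le\Phi_{k-1}$,
$$\mathbb E\langle w_k,v_{k-1}\rangle=-\alpha_k\mathbb E\langle e_{k-1},v_{k-1}\rangle\le\alpha_k\delta\sqrt{\mathbb E\Phi_{k-1}}.$$
Lemma 1 therefore yields
$$\mathbb E\Phi_k\le\mathbb E\Phi_{k-1}+\alpha_k\delta\big(2\sqrt{\mathbb E\Phi_{k-1}}+8\delta\big).\tag{7}$$

We claim that $\mathbb E\Phi_k\le\epsilon^2/4$ for every $k$. At the start, $\mathbb E\Phi_0\le36H\Delta/(N+1)^2\le\epsilon^2/9$. If the claim holds at all times before $k$, summing (7) gives
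$$\mathbb E\Phi_k\le\frac{\epsilon^2}9+L\delta(\epsilon+8\delta)\le\frac{\epsilon^2}9+\frac{\epsilon^2}8<\frac{\epsilon^2}4.$$

Finally, $\nabla F(x_N)=\nabla\phi_N(x_N)+v_N-e_N$. Since $\phi_N\ge0$ and $\beta_N=3$, inequality (1) gives $\|\nabla\phi_N(x_N)\|^2\le2H\phi_N(x_N)\le\Phi_N/18$. Hence
$$\|\nabla F(x_N)\|_{L^2}\le\frac{\epsilon}{2\sqrt{18}}+\frac\epsilon2+\frac\epsilon{12}<\epsilon.\qquad\blacksquare$$

**Proof of Corollary 1.** Put $\rho=\sigma/\epsilon$. For every $N\ge1$,
$$\rho^2\log^3(1+N)=O\big(N+\rho^2\log^3(2+\min\{\rho,N\})\big).\tag{8}$$
Indeed, if $N\le\rho^4$ then $\log(1+N)\le4\log(2+\min\{\rho,N\})$. Otherwise the left side is at most $\sqrt N\log^3(1+N)=O(N)$.

*(a)* If $\epsilon^2\ge2H\Delta$, then $x_0$ suffices by (1). Otherwise apply Theorem 1 and (8).

*(b)* If $\epsilon\ge HR$, then $x_0$ suffices. Otherwise let
$$\mu_j=2^{-j}H,\qquad F_j(x)=F(x)+\tfrac{\mu_j}2\|x-x_0\|^2\qquad(j\ge0).$$
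Each $F_j$ is $2H$-smooth and $(\lambda+\mu_j)$-strongly convex, and inherits an oracle of variance at most $\sigma^2$. Its minimizer $p_j$ satisfies $\|p_j-x_0\|\le R$, because $F_j(p_j)\le F_j(x^*)$ and $F(p_j)\ge F(x^*)$.

We construct points $u_j$ with
$$\|\nabla F_j(u_j)\|_{L^2}\le\mu_jR.\tag{9}$$
By (2), this bound implies $\|u_j-p_j\|_{L^2}\le R$, and so $\|u_j-x_0\|_{L^2}\le2R$. For $j=0$, take $u_0=x_0$. Given $u_{j-1}$, we have
$$\|\nabla F_j(u_{j-1})\|_{L^2}=\|\nabla F_{j-1}(u_{j-1})-\mu_j(u_{j-1}-x_0)\|_{L^2}\le4\mu_jR.$$
By (2) again, $\mathbb EF_j(u_{j-1})-\min F_j\le8\mu_j^2R^2/(\lambda+\mu_j)$. Apply Theorem 1 to $F_j$, starting from $u_{j-1}$, with smoothness $2H$ and accuracy $\mu_jR$. It returns a point $u_j$ satisfying (9), using the horizon
$$N_j=\Big\lceil72\sqrt{H/(\lambda+\mu_j)}\Big\rceil.$$

Stop at the first $J$ with $3\mu_JR\le\epsilon$. Then
$$\|\nabla F(u_J)\|_{L^2}\le\|\nabla F_J(u_J)\|_{L^2}+\mu_J\|u_J-x_0\|_{L^2}\le3\mu_JR\le\epsilon.$$
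We have $\mu_JR>\epsilon/6$, $N_j\le73\sqrt{H/\mu_j}$ and $N_j\le N_J$. Summing two geometric series, the total number of queries is
$$\sum_{j=1}^J\Big[N_j+O\Big(\frac{\sigma^2}{\mu_j^2R^2}\log^3(1+N_j)\Big)\Big]=O\Big(\sqrt{\frac{HR}\epsilon}+\rho^2\log^3(1+N_J)\Big).$$
Since $N_J=O\big(\sqrt{\min\{HR/\epsilon,\,H/\lambda\}}\big)$, the result follows from (8). $\blacksquare$

## B Proofs from Section 4: Upper Bounds

**Proof of Theorem 3.** Let $p_t$ minimize $F(x)+\frac{\gamma_t}2\|x-c_t\|^2$, so that
$$\nabla F(p_t)=\gamma_t(c_t-p_t).\tag{10}$$
Put $\eta_t=\|\nabla\hat F_t(p_t)-\nabla F(p_t)\|$. The point $p_t$ is independent of the samples of round $t$, so $\mathbb E\eta_t\le\sigma/\sqrt n$. The empirical objective of that round is $\gamma_t$-strongly convex, and by (10) its gradient at $p_t$ has norm $\eta_t$. Hence (2) gives
$$\gamma_t\|\hat x_t-p_t\|\le\eta_t.$$

Subtract consecutive instances of (10), using $\gamma_{t+1}c_{t+1}=\gamma_t(c_t+\hat x_t)$:
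$$\big[\nabla F(p_{t+1})-\nabla F(p_t)\big]+2\gamma_t(p_{t+1}-p_t)=\gamma_t(\hat x_t-p_t).$$
By monotonicity, the two terms on the left have a nonnegative inner product. Therefore $\|\nabla F(p_{t+1})-\nabla F(p_t)\|\le\eta_t$. In the last round, $\|\nabla F(\hat x_T)-\nabla F(p_T)\|\le H\|\hat x_T-p_T\|\le\eta_T$. Adding these bounds,
$$\mathbb E\|\nabla F(\hat x_T)\|\le\|\nabla F(p_1)\|+\frac{T\sigma}{\sqrt n}\le\gamma\|p_1-x_0\|+\frac\epsilon2.$$

In the domain-bounded case, comparing the regularized values at $p_1$ and $x^*$ gives $\|p_1-x_0\|\le R$. In the range-bounded case, comparing those at $p_1$ and $x_0$ gives $\|p_1-x_0\|\le\sqrt{2\Delta/\gamma}$. In both cases $\gamma\|p_1-x_0\|\le\epsilon/2$. $\blacksquare$

## C Proofs of the Lower Bounds

Take $d=1$ and $x_0=0$. Consider a possibly randomized algorithm that makes $m$ queries and guarantees $\mathbb E|F'(\hat x)|\le\epsilon$.

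**Proof of Theorem 4.** Let $f(x;z)=\frac H2x^2-zx$, where $z\sim\mathcal N(\theta,\sigma^2)$ and $\theta=\pm4\epsilon$. Then $|x^*|=4\epsilon/H$ and $F(0)-F(x^*)=8\epsilon^2/H$, so both instances lie in the stated classes.

Since $F'(\hat x)=H\hat x-\theta$, Markov's inequality shows that $\hat x$ has the sign of $\theta$ with probability at least $3/4$. The two laws of the sample are thus at total variation distance at least $1/2$. Their Kullback–Leibler divergence is $32m\epsilon^2/\sigma^2$, and by Pinsker's inequality it is at least $1/2$. $\blacksquare$

**Proof of Theorem 2.** Let $M=\lfloor HR/(4\epsilon)\rfloor$ and $\theta_j=4\epsilon j/H\in(0,R]$ for $1\le j\le M$. Define the Huber functions
$$F_j(x)=\max_{|g|\le2\epsilon}\Big\{g(x-\theta_j)-\frac{g^2}{2H}\Big\}\in\mathcal F_{\rm DB}[H,0;R].$$
The maximizing $g$ is $F_j'(x)$. Consequently, for all $x$,
$$|F_j'(x)|\le2\epsilon,\qquad|F_j(x)-xF_j'(x)|\le2\epsilon R+2\epsilon^2/H\le4\epsilon R.$$
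The sets $I_j=\{x:|F'_j(x)|<2\epsilon\}=(\theta_j-2\epsilon/H,\ \theta_j+2\epsilon/H)$ are disjoint.

Use the oracle $f(x;z)=F_j(x)+\sigma z_1x+2\sigma Rz_2$, where $z$ is a standard Gaussian vector in $\mathbb R^2$. Given the query $x$, its answer is equivalent to the pair
$$\Big(\frac{f'(x;z)}{\sigma},\ \frac{f(x;z)-xf'(x;z)}{2\sigma R}\Big).$$
This pair is Gaussian with identity covariance and a mean $a$ satisfying $\|a\|^2\le8\epsilon^2/\sigma^2$.

Let $P_j$ be the law of the run on instance $j$, and let $Q$ be its law when all the pairs are independent standard Gaussians. The ratio $dP_j/dQ$ is a product of $m$ Gaussian likelihood ratios. Under $Q$, each has conditional second moment $e^{\|a\|^2}$ given the past. Therefore $\mathbb E_Q(dP_j/dQ)^2\le e^{8m\epsilon^2/\sigma^2}$.

Choose $j$ with $Q(\hat x\in I_j)\le1/M$. Markov's inequality gives $P_j(\hat x\in I_j)\ge1/2$, so by Cauchy–Schwarz,
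$$\frac14\le P_j(\hat x\in I_j)^2\le\frac{e^{8m\epsilon^2/\sigma^2}}M.$$
Thus $m\ge\frac{\sigma^2}{8\epsilon^2}\log\frac M4$. The global oracle can simulate the first-order oracle, so Theorem 4 also gives $m\ge\sigma^2/(64\epsilon^2)$. Together, these prove the domain-bounded claim.

For the range-bounded claim, use the same construction with $R=\Delta/(2\epsilon)$. Then $F_j(0)-\min F_j\le2\epsilon R=\Delta$ and $HR/\epsilon=H\Delta/(2\epsilon^2)\ge4$. The argument above applies, now with the range-bounded case of Theorem 4. $\blacksquare$
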